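# A Short Convergence Proof for Congregational Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Blackmore, Williamson, Mareels and Sethares for congregational gradient descent, with a probability bound at least as strong as theirs. A member of the congregation can obtain a low score only by coming close to the global minimiser, and once there it cannot leave. Selection therefore makes no mistakes, and nothing need be known about the other critical points. The original statement tacitly requires the estimates to remain in a compact domain. We prove a bound which holds without this requirement, show that the requirement is met whenever the critical points form a bounded set, and give an example in which its omission makes the original statement false.

## 1 Introduction

Congregational gradient descent (CGD) runs $N$ copies of online gradient descent on a common input sequence. Each copy keeps a score, which is a moving average of its recent costs. At the end of every epoch the copy with the lowest score survives and the others are restarted at random.

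The algorithm was introduced by Blackmore, Williamson, Mareels and Sethares [1]. Their main result, Theorem 5.1, bounds from below the probability that the survivor of epoch $T$ lies near the global minimiser. The thresholds on the step size and the epoch length do not depend on $T$. Our purpose is to prove this result simply.

### 1.1 Relationship to Existing Work

The only earlier proof we know is that of [1]. It combines a six-part finite time averaging theorem with a converse Lyapunov theorem to obtain averaging on an infinite horizon. This is applied at every local minimum, and once more to the score recursion. The chance of a wrong selection is then estimated by conditioning, and a recursion for the probability of success is solved.

Our ingredients are familiar. Freezing the parameter on blocks and applying Gronwall's inequality is classical in averaging theory [7]. Repeatedly restarting a finite time comparison with a differential equation is done in [1, 7], and related arguments occur in stochastic approximation [2] and practical stability theory [6, 8]. Closest to our trapping lemma is the work of Josz and Lai [4, 5], who restart the comparison in a sublevel set of the cost itself. Our treatment of the score adapts the standard proof that Cesàro summability implies Abel summability [3]. The final count is the usual one for multistart methods [9], and is made for an idealised algorithm in [1, Section 4].

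### 1.2 What this Paper Shows

The new step is the analysis of selection. In [1] a bad member is shown to score badly by following it to a non-global minimum. We start from the winner instead. Its score is, up to a small error, an average of true costs along its path. If the score is nearly optimal, then so was the true cost at some moment, and from that moment the winner was trapped near the global minimiser.

This argument also covers members which linger at saddles or on basin boundaries. It removes the analysis of the other minima, the conditional probabilities and the recursion. A single averaging estimate serves for both parameters and scores, and no converse Lyapunov theorem is needed. Beyond basic calculus, measure theory and differential equations, we use only the Arzelà–Ascoli theorem, Dini's theorem and the discrete Gronwall inequality. The whole proof is in Section 3.

One point about the hypotheses must be made plain. The regularity conditions in [1] are imposed on a compact domain. If the algorithm operates within a compact domain, we obtain Theorem 5.1 of [1] in full (Corollary 3.2). If the estimates may leave every compact set, that theorem is false as worded (Appendix A). We therefore prove a bound with an explicit term for leaving a compact set (Theorem 3.1). Section 4 gives conditions under which this term vanishes or can be absorbed.

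## 2 Notation and the Algorithm

Let $A\subset\mathbb R^m$ be the parameter set, $(x_k)_{k\ge0}$ a fixed sequence of inputs in a set $X$, and $\phi:A\times X\to\mathbb R$ the instantaneous cost. We write $\nabla$ for the gradient in the parameter and $B(a,r)$ for a closed ball. The aim is to minimise

$$J(a)=\lim_{p\to\infty}\frac1p\sum_{k=0}^{p-1}\phi(a,x_k).$$

The solution of $\dot a=-\nabla J(a)$ which starts at $a$ is denoted by $\psi_t(a)$. So that gradients have their usual meaning, $A$ is taken to be open, or else convex with nonempty interior. Iterates and solutions are understood to remain in $A$, since $\phi$ is defined only there.

Given step sizes $\mu>0$ and $\alpha\in(0,1)$, a *run* of length $\ell$ is a sequence $a_0,\dots,a_\ell$ such that, for some starting time $i\ge0$,

$$a_{k+1}=a_k-\mu\nabla\phi(a_k,x_{i+k}).\tag{2.1}$$

Its *score* evolves from an initial value $\Phi_0$ by

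$$\Phi_{k+1}=(1-\alpha)\Phi_k+\alpha\phi(a_k,x_{i+k}).\tag{2.2}$$

A run is *in $C$* if all its points lie in $C$. Any consecutive stretch of a run is again a run.

**The CGD algorithm.** Fix a congregation size $N\ge2$ and an epoch length $K$. In epoch $T=1,2,\dots$, member $n$ performs a run $a^n_{0,T},\dots,a^n_{K,T}$ with starting time $(T-1)K$. A member with the lowest final score is the *winner*. It becomes member 1 of the next epoch, keeping its parameter and its score. Every other member, and every member in the first epoch, starts with score zero at a point drawn from a distribution $D_a$.

Thus the output after $T$ epochs is $a^1_{0,T+1}$, and the number of random starting points used in those epochs is

$$\nu_T=N+(N-1)(T-1).$$

## 3 Convergence Analysis

We keep the labels of [1].

**Assumptions:**

- **C1** The sets $X$ and $A^0\subset A$ are compact.
- **C2** The random starting points are independent, with a common continuous distribution $D_a$ whose support is $A^0$.
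- **C3** On each bounded subset of $A$, the functions $\phi(\cdot,x)$ and $\nabla\phi(\cdot,x)$ are bounded and Lipschitz, uniformly in $x$.
- **C4** For each $L\in\mathbb N$, we have $\mu\sum_{l=i}^{i+k-1}(\phi(a,x_l)-J(a))\to0$ as $\mu\to0$, uniformly in $i\ge0$, $a\in A$ and $0\le k<L/\mu$.
- **C5** The cost $J$ has a unique global minimiser $a^*$, which is interior to $A^0$, and finitely many local minima. Every solution $\psi_t(a)$, $t\ge0$, is bounded.
- **C6** The step size $\mu=\mu(\alpha)$ tends to zero with $\alpha$.

As in [1], the bounds are expressed through the basin of attraction $A^*$ of $a^*$ and its probability

$$\sigma=D_a(A^*).$$

The basin is a neighbourhood of $a^*$, consisting of the points $a$ with $\psi_t(a)\to a^*$. Its existence is presupposed in the definition of $\sigma$ and throughout [1, Section 5]. Fix $r_0>0$ with $B(a^*,r_0)\subset A^*$. By C2 and C5, $\sigma>0$.

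**Theorem 3.1** *Assume C1 to C6. Let $0<r\le r_0$ and $0<s<\sigma$, and let $C\subset A$ be compact. There is $\alpha_0>0$ such that for each $\alpha\le\alpha_0$ there is $K_0(\alpha)$ for which, whenever $K\ge K_0(\alpha)$ and $T\ge1$,*

$$Pr\{\|a^1_{0,T+1}-a^*\|\le r\}\ \ge\ 1-(1-s)^{\nu_T}-Pr\{E_T\}.\tag{3.1}$$

*Here $E_T$ is the event that some estimate $a^n_{k,t}$ with $t\le T$ lies outside $C$.*

Call the algorithm *confined* if there is a compact $C\subset A$ which almost surely contains all the estimates whenever $\alpha$ is small enough. The last term of (3.1) is then zero. Confinement is automatic if $A$ is compact. It also holds if $A=\mathbb R^m$ and the critical points of $J$ form a bounded set (Section 4).

**Corollary 3.2 (Theorem 5.1 of [1])** *Assume C1 to C6, and let the algorithm be confined. Let $0<r\le r_0$ and $\gamma\in(0,1)$, and put*

$$c=(1-\gamma)^{N-1},\qquad u=\frac{1-\sigma}{1-\sigma\gamma},\qquad v=u^{N-1}.$$

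*There is $\alpha_0>0$ such that for each $\alpha\le\alpha_0$ there is $K_0(\alpha)$ for which, whenever $K\ge K_0(\alpha)$ and $T\ge1$,*

$$Pr\{\|a^1_{0,T+1}-a^*\|\le r\}\ \ge\ c(1-u^N)(c^2v)^{T-1}+c(1-v)\sum_{t=0}^{T-2}(c^2v)^t.\tag{3.2}$$

Here $0^0=1$. Summing the geometric series gives the expression printed in [1].

The proof rests on four deterministic lemmas. In each, $C\subset A$ is compact, and the constants and thresholds do not depend on the run or its starting time. Put

$$F=(\phi,\nabla\phi),\qquad \bar F=(J,\nabla J),\qquad V=J-J(a^*).$$

**Lemma 3.3 (Averaging)** *For each $\delta>0$ there is $b$ such that, for all small $\mu$, every run in $C$, of any length $\ell$, satisfies*

$$\Big\|\sum_{k=0}^{\ell-1}\big(F(a_k,x_{i+k})-\bar F(a_k)\big)\Big\|\le\delta\ell+b.$$

**Proof** By C4 with $L=2$ and $\mu=1/p$, the averages $\frac1p\sum_{l=i}^{i+p-1}\phi(\cdot,x_l)$ tend to $J$ as $p\to\infty$, uniformly in $i$ and on $A$. By C3 and the Arzelà–Ascoli theorem, any sequence of these averages with $p\to\infty$ has a subsequence whose gradients converge uniformly on bounded sets. The limit can only be $\nabla J$. Hence $\bar F$ inherits the bounds of C3, and we can fix $p$ with

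$$\Big\|\frac1p\sum_{l=i}^{i+p-1}F(a,x_l)-\bar F(a)\Big\|\le\frac\delta2\qquad(i\ge0,\ a\in C).$$

Let $M$ be both a bound and a Lipschitz constant for $F$ on $C$. Cut the sum into blocks of $p$ terms and a shorter remainder. Within a block the parameter moves by at most $\mu Mp$. Replacing it by its first value shows that the block contributes at most $p(\delta/2+2\mu M^2p)$, which is at most $\delta p$ for small $\mu$. The remainder contributes at most $b=2Mp$. ∎

In particular $\nabla J$ is Lipschitz on bounded sets, so $\psi_t(a)$ is jointly continuous in $t$ and $a$.

**Lemma 3.4 (Tracking)** *Let $\tau,\rho>0$. For all small $\mu$, every run in $C$ satisfies $\|a_k-\psi_{\mu k}(a_0)\|\le\rho$ whenever $\mu k\le\tau$.*

**Proof** Let $M$ be a bound and a Lipschitz constant for $\nabla J$ on the compact set $\{\psi_t(a):0\le t\le\tau,\ a\in C\}$. Up to time $\tau$, the points $y_k=\psi_{\mu k}(a_0)$ satisfy $\|y_{k+1}-y_k+\mu\nabla J(y_k)\|\le\mu^2M^2$. Subtract from (2.1), sum, and apply Lemma 3.3. For $d_k=\|a_k-y_k\|$ this gives

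$$d_k\le\mu M\sum_{j<k}d_j+\mu(\delta k+b)+k\mu^2M^2.$$

By Gronwall's inequality, $d_k\le(\delta\tau+\mu b+\mu\tau M^2)e^{M\tau}$. Choose $\delta$ small, and then $\mu$. ∎

**Lemma 3.5 (Trapping)** *Let $\varepsilon>0$, and let $Q\subset A^*$ be a compact set containing $\{a\in C:V(a)\le2\varepsilon\}$. For each small $\mu$ there is $h$ such that every run in $C$ with $a_0\in Q$ satisfies*

1. *$V(a_k)\le2\varepsilon$ for all $k\ge h$;*
2. *$V(a_k)\le V(a_0)+2\varepsilon$ for all $k\ge0$.*

**Proof** On $Q$ the continuous functions $V\circ\psi_t$ decrease to zero as $t\to\infty$. By Dini's theorem there is $\tau>0$ with $V\circ\psi_\tau\le\varepsilon$ on $Q$. Let $h=\lceil\tau/\mu\rceil$. For small $\mu$, Lemma 3.4 with horizon $3\tau$ and the Lipschitz continuity of $J$ give

$$V(a_k)\le V(\psi_{\mu k}(a_0))+\varepsilon\qquad(0\le k\le2h).$$

The right side is at most $V(a_0)+\varepsilon$, and is at most $2\varepsilon$ when $h\le k\le2h$. In particular $a_h\in Q$, so the argument can be repeated from $a_h,a_{2h},\dots$ for as long as the run lasts. Both claims follow. ∎

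**Lemma 3.6 (Scores)** *Let $\varepsilon>0$, and let $|\phi|\le M$ on $C\times X$. For each small $\alpha$ there is $\ell$ such that every run in $C$ of length $\ell$ with $|\Phi_0|\le M$ satisfies*

$$\min_kJ(a_k)-\varepsilon\ \le\ \Phi_\ell\ \le\ \max_kJ(a_k)+\varepsilon.$$

**Proof** Put $\beta=1-\alpha$, $w_k=\alpha\beta^{\ell-1-k}$ and $e_k=\phi(a_k,x_{i+k})-J(a_k)$. Solving (2.2),

$$\Phi_\ell=\Big[\beta^\ell J(a_0)+\sum_{k<\ell}w_kJ(a_k)\Big]+\beta^\ell\big(\Phi_0-J(a_0)\big)+\sum_{k<\ell}w_ke_k.$$

The bracket is a convex combination of the values $J(a_k)$. The middle term has modulus at most $2M\beta^\ell$. For the last term, let $S_j$ be the sum of the last $\min(j,\ell)$ of the errors $e_k$. Lemma 3.3 and C6 give $|S_j|\le\delta j+b$ for small $\alpha$, so

$$\Big|\sum_{k<\ell}w_ke_k\Big|=\Big|\sum_{j\ge1}\alpha^2\beta^{j-1}S_j\Big|\le\delta+\alpha b.$$

Take $\delta=\varepsilon/3$, then $\alpha$ with $\alpha b\le\varepsilon/3$, and then $\ell$ with $2M\beta^\ell\le\varepsilon/3$. ∎

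**Proof of Theorem 3.1**

*Step 1: the constants.* By inner regularity of $D_a$, there is a compact set $Q$ with $B(a^*,r)\subset Q\subset A^*$ and $D_a(Q)\ge s$. Since $C$ is compact and $V$ vanishes only at $a^*$, there is $\varepsilon>0$ such that

$$\{a\in C:V(a)\le6\varepsilon\}\subset B(a^*,r)\subset Q.\tag{3.3}$$

Choose $\alpha_0$ so that Lemmas 3.5 and 3.6 apply for all $\alpha\le\alpha_0$, and put $K_0(\alpha)=h+\ell$.

*Step 2: one epoch.* Suppose $E_T$ does not occur. Every score in the first $T$ epochs is a convex combination of zero and values of $\phi$ on $C\times X$. Lemma 3.6 therefore applies to the last $\ell$ steps of each member in each of these epochs.

Suppose some member starts one of these epochs in $Q$. By Lemma 3.5(1) it has $V\le2\varepsilon$ throughout its last $\ell$ steps. By Lemma 3.6 its final score is at most $J(a^*)+3\varepsilon$, and hence so is the winner's.

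By the lower bound in Lemma 3.6, the winner passed through a point with $V\le4\varepsilon$. This point lies in $Q$ by (3.3). Lemma 3.5(2), applied from that point onwards, shows that the winner finishes with $V\le6\varepsilon$. It therefore finishes in $B(a^*,r)$, and starts the next epoch in $Q$.

*Step 3: counting.* By Step 2 and induction, $a^1_{0,T+1}\in B(a^*,r)$ unless $E_T$ occurs or all $\nu_T$ random starting points miss $Q$. The latter event has probability at most $(1-s)^{\nu_T}$. ∎

**Proof of Corollary 3.2** Choose $C$ so that $Pr\{E_T\}=0$. If $\sigma<1$, take $s=1-u$, which lies in $(0,\sigma)$. The right side of (3.2) can only increase when $c$ is replaced by 1, and it then equals

$$(1-u^N)v^{T-1}+1-v^{T-1}=1-(1-s)^{\nu_T}.$$

If $\sigma=1$, the right side of (3.2) equals $c$, and we take $s=c$. ∎

Neither the continuity of $D_a$ nor the finiteness of the set of local minima was used.

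## 4 When the Algorithm is Confined

This section is not needed for the proofs above. It concerns the last term of (3.1) when $A=\mathbb R^m$, still under C1 to C6.

**Lemma 4.1** *Let $W\subset\mathbb R^m$ be compact, and suppose that every solution starting in $W$ lies in the interior of $W$ at some positive time. Then there is a compact set $C$ such that, for all small $\mu$, every run starting in $W$ is in $C$.*

**Proof** By continuity and compactness there are $\tau,\rho>0$ such that each $a\in W$ has a time $t(a)\in(0,\tau]$ with $B(\psi_{t(a)}(a),2\rho)\subset W$. Let $C$ be the closed $2\rho$-neighbourhood of $\{\psi_t(a):0\le t\le\tau+1,\ a\in W\}$, and let $M$ bound $\|\nabla\phi\|$ on $C\times X$. Take $\mu\le\min(1,\rho/M)$ so small that Lemma 3.4 holds for $C$, $\tau+1$ and $\rho$.

Let $a_0\in W$ and $q=\lceil t(a_0)/\mu\rceil$. If $k<q$ and $a_0,\dots,a_k\in C$, then $a_{k+1}$ is within $\rho+\mu M\le2\rho$ of $\psi_{\mu k}(a_0)$, and so lies in $C$. Hence $a_0,\dots,a_q\in C$. By Lemma 3.4 again, $a_q$ is within $\rho+\mu M$ of $\psi_{t(a_0)}(a_0)$. Thus $a_q\in W$, and the argument repeats. ∎

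Every estimate computed by CGD lies on a run, possibly spanning several epochs, which begins at one of the random starting points. This has two consequences.

**Bounded critical set.** Suppose the critical points of $J$ form a bounded set. Each solution is bounded and satisfies $\int_0^\infty\|\nabla J(\psi_t(a))\|^2dt\le V(a)$, so it has a critical point among its limit points. Lemma 4.1 therefore applies to any closed ball whose interior contains $A^0$ and all the critical points. The algorithm is confined, and Corollary 3.2 holds.

**Finitely many epochs.** The proof of Lemma 5.3 in [1] takes almost every starting point to lie in the basin of an asymptotically stable local minimiser. Suppose this is so. Given $\eta>0$, choose a compact subset $W$ of the union of these finitely many basins which contains a ball about each of the minimisers and has $D_a(W)\ge1-\eta$. Lemma 4.1 supplies a set $C$ with $Pr\{E_T\}\le\nu_T\eta$.

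Now fix $T_0$ and $s<s'<\sigma$. Applying Theorem 3.1 with $s'$ and a small enough $\eta$ gives the lower bound $1-(1-s)^{\nu_T}$ for all $T\le T_0$. Thus (3.2) holds without confinement, with thresholds depending on $T_0$. Appendix A shows that this dependence cannot be removed.

## 5 Conclusions

For small steps and long epochs, confined CGD succeeds as soon as one starting point falls in a fixed compact part of the basin of $a^*$, and the success is permanent. That part can carry any probability less than $\sigma$. The formula found in [1, Section 4] for an idealised algorithm is therefore a lower bound for the actual one, for all $T$ at once, after an arbitrarily small reduction of $\sigma$. Like the original argument, ours does not give practical values of $\alpha_0$ and $K_0$.

## A An Example Without Confinement

We show that C1 to C6 alone do not imply (3.2) when $A=\mathbb R$, even if almost every starting point lies in $A^*$.

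**The example.** Let $D_a$ be uniform on $A^0=[-1,1]$, and take $X=\{-1,1\}$, $x_k=(-1)^k$ and $\mu=\alpha^2$. Put $\phi(a,x)=J(a)+xg(a)$, where $g=\arctan$, $J(0)=0$ and

$$J'(a)=\begin{cases}-a^2e^a,&a\le0,\\ \sin^2\pi a,&0\le a\le1,\\ -\kappa e^{-a}\sin^2\pi a,&a\ge1.\end{cases}$$

The constant $\kappa>0$ is chosen so that $J(a)\to0$ as $a\to+\infty$.

Both $J$ and $g$ are bounded, with bounded continuous first and second derivatives, so C3 and C4 hold. The only local minimiser is $a^*=0$, and $J>0$ elsewhere. Solutions starting below 1 tend to 0, and a solution starting at $a\ge1$ tends to $\lceil a\rceil$. Thus C1 to C6 hold, with $A^*=(-\infty,1)$ and $\sigma=1$. The right side of (3.2) is $(1-\gamma)^{N-1}$ for every $T$.

Fix a small $\alpha$ and let $K$ be even, so that every epoch begins with the input $+1$.

**Some runs escape.** Two steps of (2.1) apply the map $G=R\circ P$, where

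$$P(a)=a-\mu J'(a)-\mu g'(a),\qquad R(a)=a-\mu J'(a)+\mu g'(a).$$

Both maps are increasing for small $\mu$. Let $a\ge1$ and $y=a-\mu g'(a)\in(0,a)$. Since $P(a)\ge y$,

$$G(a)\ge R(y)=a+\mu\big[g'(y)-g'(a)-J'(y)\big].$$

If $y\ge1$, the bracket is positive because $g'(y)>g'(a)$ and $J'(y)\le0$. If $y<1$, then $a$ and $y$ are within $\mu$ of 1. In that case $g'(y)-g'(a)=\mu/4+o(\mu)$ and $J'(y)\le\pi^2\mu^2$, so the bracket is again positive.

By continuity there is $p\in(0,1)$, depending on $\alpha$, such that $G(a)>a$ on $[p,\infty)$. As $G$ is increasing and has no fixed point there, its iterates tend to infinity uniformly on $[p,\infty)$.

**Escaping runs win.** With $\beta=1-\alpha$, grouping the steps in pairs gives

$$\Phi_K=\beta^K\Phi_0+\sum_{0\le j<K/2}\alpha\beta^{K-2-2j}z_j,$$

where

$$z_j=\beta\phi(a_{2j},1)+\phi(a_{2j+1},-1)=\beta J(a_{2j})+J(a_{2j+1})-\alpha g(a_{2j})+O(\alpha^2).$$

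The error term is uniform over all runs, and all scores are bounded. As $K\to\infty$, the weights of the $z_j$ have sum tending to $1/(2-\alpha)$, while the weight of each fixed $z_j$ tends to zero.

A member finishing below 1 has $a_{2j}<1$ for all $j$. Since $J\ge0$ and $g(1)=\pi/4<1$, it has $z_j\ge-\alpha$ throughout. A member starting in $[p,\infty)$ has $J\to0$ and $g\to\pi/2>3/2$ along its run, uniformly in the starting point. It therefore has $z_j\le-3\alpha/2$ for all $j\ge j_0(\alpha)$.

Hence, for all large even $K$, any member starting in $[p,\infty)$ scores strictly lower than any member finishing below 1. Once a starting point falls in $[p,1]$, the winners of that epoch and of all later epochs finish in $[1,\infty)$. For $r<1$ it follows that

$$Pr\{|a^1_{0,T+1}-a^*|\le r\}\le\Big(\frac{1+p}2\Big)^{\nu_T}\longrightarrow0\qquad(T\to\infty).$$

So for every small $\alpha$ and every large even $K$, the bound (3.2) fails for large $T$. ∎
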